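\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Certified Nearly Linear Complexity Low-Rank Approximation\\ of Rectangular Kernel Matrices: A Residual Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel function and two sets of points in $\mathbb R^d$ define a rectangular kernel matrix. A compression method of linear complexity reads a vanishing fraction of this matrix, and its error on the other entries is usually unknown. We show that this error can be certified. For the Coulomb, distance, multiquadric and other power kernels, a deterministic algorithm bounds the error of \emph{any} rank-$r$ approximation from above and below in the maximum, spectral and Frobenius norms, and locates a nearly maximal entry of the residual. The points may be separated, intermingled or identical. The cost is nearly linear in their number, and both the cost and the gap between the bounds are polynomial in $r$ and $d$. At a cost of the same form we obtain a deterministic cross approximation that is quasi-optimal in the maximum norm, and a randomized approximation within $1+\varepsilon$ of the truncated SVD in every unitarily invariant norm. The results extend to logarithmic kernels and wide Gaussian kernels, at almost linear cost when $r$ and $d$ are polylogarithmic.
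\end{abstract}

\section{Introduction}

Let $X=\{x_i\}_{i=1}^m$ and $Y=\{y_j\}_{j=1}^n$ be point sets in $\mathbb R^d$, let $N=m+n$, and let
\[
K=K_{XY}=[\kappa(x_i,y_j)]
\]
be the matrix of a kernel function $\kappa$. When $d$ is small, expansions of the kernel give fast and accurate products with $K$ \cite{GR}, but their cost grows exponentially with $d$. Adaptive cross approximation (ACA) \cite{Beb} needs no expansions, but it searches only a few rows and columns for a pivot and can stop while the error is still large \cite{BG}.

Cai, Chow and Xi \cite{CCX} seek a method of nearly linear complexity for arbitrarily distributed, high-dimensional $X$ and $Y$. They study the two-sided and one-sided forms
\begin{equation}\label{eq:forms}
K\approx K_{XS_2}K_{S_1S_2}^{+}K_{S_1Y},\qquad K\approx UK_{\mathcal IY},
\end{equation}
with $S_1,\mathcal I\subseteq X$ and $S_2\subseteq Y$. They ask how to decide which of two choices of subsets is more accurate, and how to find a good choice quickly. By analogy with a posteriori estimates for finite elements, they propose error indicators such as the covering radii of $S_1$ and $S_2$. These give upper bounds only. For instance, if $X$ and $Y$ consist of unit vectors in two orthogonal subspaces, every radial kernel matrix has rank at most one, whatever the covering radii are.

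In this paper we construct indicators that bound the error from both sides, and use them to select provably good subsets. Put $D_{ij}=c^2+|x_i-y_j|^2$ with $c\ge0$. We consider three classes of kernels.
\begin{itemize}
\item[(P)] $K_{ij}=D_{ij}^{\omega}$ for a fixed rational $\omega\le1$. This includes $|x-y|$, $1/|x-y|$, the multiquadric, the inverse multiquadric and the Cauchy kernel.
\item[(L)] $K_{ij}=\log D_{ij}$.
\item[(G)] $K_{ij}=\exp(-|x_i-y_j|^2/h^2)$, where $X\cup Y$ has diameter at most $\varrho h$ and $\varrho$ is fixed.
\end{itemize}
In cases (P) and (L), we are given $\Delta\ge1$ such that all nonzero $D_{ij}$ lie in $[1/\Delta,\Delta]$. Zero values are allowed in case (P) when $\omega>0$. In case (G), put $\Delta=1$. For a rank $1\le r<\min(m,n)$ and an absolute tolerance $\eta\in(0,1)$, define
\begin{equation}\label{eq:Theta}
\Lambda=2+\log\frac{Nd\Delta}{\eta},\qquad
\Theta=\begin{cases}dr\Lambda&\text{in case (P)},\\ (dr\Lambda)^{\sqrt\Lambda}&\text{in cases (L) and (G)}.\end{cases}
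\end{equation}
In the last two cases, $\Theta=N^{o(1)}$ when $\Lambda=O(\log N)$ and $\log(dr)=o(\sqrt{\log N})$.

Our main result, Theorem \ref{thm:main}, concerns the residual $R=K-L$ of an arbitrary matrix $L$ of rank at most $r$. At a cost of $N\Theta^{O(1)}\log(2+\norm L_F)$, a deterministic algorithm finds an entry $R_{i_*j_*}$ and a compressed nonnegative matrix $M$ with
\[
\norm R_{\max}\le\Gamma|R_{i_*j_*}|+\eta,\qquad |R_{ij}|\le M_{ij}\ \text{ for all }i,j,\qquad \norm M\le\Gamma\norm R+\eta .
\]
Here $\Gamma=\Theta^{O(1)}$, and the last inequality holds in every unitarily invariant norm. Thus complete pivoting can be carried out approximately without forming the matrix. Two compression algorithms follow. The first is deterministic and gives both forms in \eqref{eq:forms} with maximum norm error at most $\Theta^{O(1)}$ times the best possible, plus $\eta$ (Theorem \ref{thm:cross}). The second is randomized and gives a rank-$r$ matrix with error at most $1+\varepsilon$ times that of the truncated SVD, plus $\eta$, in all unitarily invariant norms at once (Theorem \ref{thm:svd}).

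Relative error guarantees at nearly linear cost are known in the Frobenius norm for positive semidefinite matrices \cite{MW} and for symmetric distance matrices of negative type \cite{BCW}. They do not pass to an off-diagonal block $K_{XY}$, whose singular values may decay much faster than those of the full matrix, as in the example above. For rectangular distance matrices, the algorithms of \cite{BW,IVWW} add $\varepsilon\norm K_F^2$ to the squared error at a cost polynomial in $1/\varepsilon$. The Euclidean result of \cite{IS} is also additive. Relative error requires $\Omega(mn)$ entries for general metrics \cite{BW}, and is conditionally hard for many entrywise functions of low-rank matrices \cite{SSWZ}. General error estimators either use products with $K$ \cite{ET} or reuse the sampled data \cite{LPP}, which cannot exclude an isolated large error. The closest precedent for our indicators is due to Gilles and Wilber \cite{GW}. They bound the residual row norms of Cauchy-like matrices in the plane by combining displacement structure with a tree code.

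The main idea is to insert $L$ into an equation satisfied by the kernel. For $K_{ij}=|x_i-y_j|$, with $\circ$ denoting the entrywise product,
\begin{equation}\label{eq:idea}
D-L\circ L=(K+L)\circ R .
\end{equation}
The left side has rank at most $d+2+r^2$, so it is easy to analyze. It controls $R$ except where $K+L$ is small. This happens at close pairs of points, which we treat by a decomposition into scales. It also happens where $L$ follows the wrong branch of the equation, $L_{ij}\approx-K_{ij}$. We confine those entries to a few small rectangles by solving a convex problem in the factors of $L$. For the exponential and the logarithm, we use an approximate equation that goes back to Hermite and Mahler \cite{Mah}.

Section \ref{sec:local} develops the indicators for one block, and Section \ref{sec:global} assembles them. Sections \ref{sec:cross} and \ref{sec:svd} give the two compression algorithms, and Section \ref{sec:concl} concludes. Throughout, low-rank matrices are stored in factored form, and scalar functions and positive powers act on matrices entrywise. The nuclear norm is $\norm\cdot_*$, and unitarily invariant norms are normalized by $\norm{e_1e_1^T}=1$. We count exact real operations, including the floor and elementary functions, and charge the usual cost for a dense SVD. Implied constants depend only on $\omega$ or $\varrho$.

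\section{Error indicators for a single block}\label{sec:local}

In this section $E$ is a matrix with row set $I$ and column set $J$, where $|I|+|J|\le N$. We wish to bound its entries on a set $T\subseteq I\times J$ of \emph{targets}. The set $T$ is used only in the analysis.

\subsection{Algebraic preparation}

Let $\gamma_2(A)$ be the least value of $\max_i|\varphi_i|\max_j|\psi_j|$ over all representations $A_{ij}=\langle\varphi_i,\psi_j\rangle$ in a Hilbert space. This is a norm, with the standard properties (see, e.g., \cite{LSS})
\begin{equation}\label{eq:gamma}
\begin{gathered}
\gamma_2(A\circ A')\le\gamma_2(A)\gamma_2(A'),\qquad \norm{A\circ E}_2\le\gamma_2(A)\norm E_2,\\
\norm A_{\max}\le\gamma_2(A)\le\rank(A)\norm A_{\max}.
\end{gathered}
\end{equation}
In the next definition, $W$ plays the role of the left side of \eqref{eq:idea}, and $G$ is used to recognize the correct branch.

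\begin{definition}\label{def:model}
Let $Q\ge4$ and $\zeta\ge0$. A $(Q,\zeta)$-\emph{model} for $(E,T)$ consists of matrices $G,W$ of rank at most $Q$ and numbers $\alpha_i,\beta_j\in[0,Q]$ with the following properties.
\begin{itemize}
\item[(M1)] $G_{ij}+E_{ij}=\langle\varphi_i,\psi_j\rangle$ for some vectors with $|\varphi_i|^2\le\alpha_i$ and $|\psi_j|^2\le\beta_j$.
\item[(M2)] Call a rectangle $I'\times J'\subseteq I\times J$ \emph{safe} if $|G_{ij}|\le(\alpha_i+\beta_j)/2+1/Q$ on it. On every safe rectangle, $|E_{ij}|\le|W_{ij}|+\zeta$ at the targets, and there is a matrix $Z$ with $\gamma_2(Z)\le Q$ and $\norm{W-Z\circ E}_{\max}\le\zeta$.
\end{itemize}
\end{definition}

The vectors $\varphi_i,\psi_j$ and the matrix $Z$ need not be known. Every computation in this section takes
\begin{equation}\label{eq:cost}
(|I|+|J|)\,(Q\log N)^{O(1)}\log(2+\norm G_F)
\end{equation}
operations and evaluations of entries of $E$.

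Call a factorization $G=UV^T$ \emph{balanced} if it comes from the compact SVD by giving each factor the square roots of the singular values. Then $\norm U_F^2=\norm V_F^2=\norm G_*$. Let $u_i,v_j$ be the rows of these factors. For a positive definite matrix $H$, define the excesses
\[
e_i=(u_i^THu_i-\alpha_i)_+,\qquad f_j=(v_j^TH^{-1}v_j-\beta_j)_+ .
\]
Since $2|u_i^Tv_j|\le u_i^THu_i+v_j^TH^{-1}v_j$,
\begin{equation}\label{eq:safe}
\{i:e_i\le1/Q\}\times\{j:f_j\le1/Q\}\quad\text{is safe.}
\end{equation}
The following lemma shows that the excesses can be made small in terms of the unknown error. Its proof adapts the duality between $\gamma_2$ and weighted nuclear norms \cite{LSS}.

\begin{lemma}\label{lem:balance}
Assume (M1). Each of the following can be computed deterministically at the cost \eqref{eq:cost}.
\begin{itemize}
\item[(a)] For a given $\lambda\in[1/(2N),2N]$, a matrix $H$ with
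\[
\lambda\sum_ie_i+\lambda^{-1}\sum_jf_j\le2Q\norm E_2+\frac1{4Q}.
\]
\item[(b)] A matrix $H$ and a set $I_*$ of at most $Q^{O(1)}\log(N+\norm G_F)$ rows with
\[
\max\{\max_ie_i,\max_jf_j\}\le Q\norm{E_{I_*J}}_{\max}+\frac1{4Q}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $G\ne0$. Both left sides have the form $\Psi(H)=\max_{(p,q)\in\mathcal P}\Psi(H;p,q)$, where
\[
\Psi(H;p,q)=\sum_ip_i(u_i^THu_i-\alpha_i)+\sum_jq_j(v_j^TH^{-1}v_j-\beta_j).
\]
In (a), $\mathcal P=[0,\lambda]^I\times[0,1/\lambda]^J$. In (b), $\mathcal P$ is the simplex $p,q\ge0$, $\sum p_i+\sum q_j\le1$.

Fix $(p,q)\in\mathcal P$. Put $\tilde U=\diag(\sqrt p)U$, $\tilde V=\diag(\sqrt q)V$ and $\tilde E=\diag(\sqrt p)E\diag(\sqrt q)$. By (M1), $2\norm{\tilde U\tilde V^T+\tilde E}_*\le p\cdot\alpha+q\cdot\beta$. The nuclear norm of $\tilde U\tilde V^T$ is its inner product with a partial isometry of rank at most $Q$. Hence
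\begin{equation}\label{eq:nuclear}
2\norm{\tilde U\tilde V^T}_*\le p\cdot\alpha+q\cdot\beta+2Q\norm{\tilde E}_2 .
\end{equation}

The number $S=Q+4N\norm G_*$ bounds both $\rank G$ and $\norm{\tilde U}_F^2+\norm{\tilde V}_F^2$. Let $\delta=1/(40QS)$, and append $\delta$ times the identity matrix below $\tilde U$ and $\tilde V$. The resulting matrices $\hat U,\hat V$ have full column rank. The change of basis that balances $\hat U\hat V^T$ therefore gives a positive definite $H$ with
\[
\tr(\hat UH\hat U^T)+\tr(\hat VH^{-1}\hat V^T)=2\norm{\hat U\hat V^T}_*\le2\norm{\tilde U\tilde V^T}_*+5\delta S .
\]
The left side is at least $\delta^2(\tr H+\tr H^{-1})$, and the middle term is at most $\norm{\hat U}_F^2+\norm{\hat V}_F^2\le3S$. So $H$ lies in the compact convex set $\mathcal H$ of symmetric matrices with eigenvalues in $[\delta^2/(3S),3S/\delta^2]$. This set does not depend on $(p,q)$. The function $\Psi(H;p,q)$ is convex in $H$ and linear in $(p,q)$. The minimax theorem and \eqref{eq:nuclear} give
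\begin{equation}\label{eq:minimax}
\min_{\mathcal H}\Psi\le2Q\max_{\mathcal P}\norm{\tilde E}_2+\frac1{8Q}.
\end{equation}
In (a), $\norm{\tilde E}_2\le\norm E_2$. In (b), $\norm{\tilde E}_2\le\norm{\tilde E}_F\le\norm E_{\max}/2$.

The problem has at most $Q^2$ variables, and $0\le\Psi\le3S^2/\delta^2$ on $\mathcal H$. The ellipsoid method \cite[Theorem 2.4]{Bub} finds the minimum to within $1/(8Q)$ from $Q^{O(1)}\log S$ values and subgradients. Each costs $(|I|+|J|)Q^{O(1)}$ operations. This proves (a).

In (b), each value and subgradient comes from a single excess that attains the maximum. Let $I_*$ be the set of rows used in this way. The same run is then a valid run of the ellipsoid method for the objective in which all other rows are omitted. Apply \eqref{eq:minimax} to the corresponding face of the simplex. This replaces $\norm E_{\max}$ by $\norm{E_{I_*J}}_{\max}$ and proves (b).
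\end{proof}

\subsection{Local estimates}

We first locate a large entry. Every matrix $A$ of rank at most $Q$ has an interpolative decomposition with at most $Q$ rows $I_A$ and coefficients bounded by $2$. Strong rank-revealing QR computes it from the factors within the cost \eqref{eq:cost} \cite{GE,CCX}. In particular,
\begin{equation}\label{eq:ID}
\norm A_{\max}\le2Q\norm{A_{I_AJ}}_{\max}.
\end{equation}

\begin{proposition}\label{prop:pivot}
From a $(Q,\zeta)$-model one can find, at the cost \eqref{eq:cost}, an entry of $E$ whose modulus $\mu$ satisfies $\max_T|E_{ij}|\le8Q^4(\mu+\zeta)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:balance}(b), and take an entry of largest modulus in the rows $I_*\cup I_G\cup I_W$.

If all excesses are at most $1/Q$, the whole block is safe. By (M2) and \eqref{eq:ID},
\[
\max_T|E_{ij}|\le\norm W_{\max}+\zeta\le2Q(Q\mu+\zeta)+\zeta .
\]
Otherwise the lemma gives $2Q^2\mu\ge1$. Since $\norm{G+E}_{\max}\le Q$ by (M1), we obtain
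\[
\norm E_{\max}\le Q+\norm G_{\max}\le Q+2Q(\mu+Q)\le8Q^4\mu .\qedhere
\]
\end{proof}

The next estimate bounds all targets by one matrix of rank one, whose size is controlled by the \emph{spectral} norm of $E$.

\begin{proposition}\label{prop:majorant}
From a $(Q,\zeta)$-model one can compute, at the cost \eqref{eq:cost}, nonnegative vectors $a,b$ such that $|E_{ij}|\le a_ib_j$ on $T$ and
\[
|a|^2=|b|^2=O(Q^4\log N)\,(\norm E_2+N\zeta).
\]
\end{proposition}

\begin{proof}
Let $k=\lceil\log_2N\rceil$. Apply Lemma \ref{lem:balance}(a) with $\lambda=2^l$ for $-k\le l\le k$. Let $I_l$ and $J_l$ be the rows and columns whose excess is greater than $1/Q$. With $\theta=2Q^2\norm E_2+1/4$,
\[
|I_l|\le2^{-l}\theta,\qquad |J_l|\le2^l\theta .
\]
Group the rows according to the largest $l$ for which $i\in I_l$, taking $l=-k-1$ if there is none. Call the groups $I'_l$. For $l<k$, the rectangle $I'_l\times(J\setminus J_{l+1})$ is safe by \eqref{eq:safe}. The remaining entries lie in the rectangles $I'_l\times J_{l+1}$ with $l<k$, and in $I'_k\times J$. We call these rectangles exceptional.

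For $-k\le l<k$, an exceptional rectangle has at most $2\theta^2$ entries. In the two extreme cases it has at most $N2^{-k}\theta\le\theta$ entries, which is at most $\theta^2$ if the rectangle is nonempty. So a nonempty exceptional rectangle $\Omega$ forces $\theta\ge1/\sqrt2$. Then $\theta\le4Q^2\norm E_2$, and
\[
\sqrt{|\Omega|}\le6Q^2\norm E_2 .
\]
On such a rectangle, $|E_{ij}|\le|G_{ij}|+Q$, and
\begin{equation}\label{eq:exc}
\norm{G_\Omega}_*+Q\sqrt{|\Omega|}\le Q\bigl(\norm E_2+Q\sqrt{|\Omega|}\bigr)+Q\sqrt{|\Omega|}\le13Q^4\norm E_2 .
\end{equation}
On a safe rectangle $\Omega$, $|E_{ij}|\le|W_{ij}|+\zeta$ at the targets. By (M2) and \eqref{eq:gamma},
\begin{equation}\label{eq:reg}
\norm{W_\Omega}_*+\zeta\sqrt{|\Omega|}\le Q(Q\norm E_2+N\zeta)+N\zeta .
\end{equation}

In both cases the bound on $\Omega=I'\times J'$ has the form $|A_{ij}|+\xi$, with a known matrix $A$ of rank at most $Q$. Let $u'_i,v'_j$ be the rows of a balanced factorization of $A$, and put
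\[
(a_i^\Omega)^2=|u_i'|^2+\xi\sqrt{|J'|/|I'|},\qquad (b_j^\Omega)^2=|v_j'|^2+\xi\sqrt{|I'|/|J'|}.
\]
The Cauchy--Schwarz inequality gives $|A_{ij}|+\xi\le a_i^\Omega b_j^\Omega$. Moreover $|a^\Omega|^2=|b^\Omega|^2=\norm A_*+\xi\sqrt{|\Omega|}$. Extend these vectors by zero, and set $a_i^2=\sum_\Omega(a_i^\Omega)^2$ and $b_j^2=\sum_\Omega(b_j^\Omega)^2$. There are $O(\log N)$ rectangles, so \eqref{eq:exc} and \eqref{eq:reg} give the result.
\end{proof}

\section{Error indicators for kernel matrices}\label{sec:global}

We now cover the residual $R=K-L$ by blocks that have models. A \emph{family} is a collection of blocks with pairwise disjoint row sets and pairwise disjoint column sets. We write $R_B$ for the restriction of $R$ to a block $B$.

\subsection{Algorithm}

The procedure is given in Algorithm \ref{alg:cert}. Its first step is constructed in the next two subsections.

\begin{algorithm}[h]
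\caption{\it Certification of a low-rank approximation}\label{alg:cert}
\emph{Input:} Point sets $X,Y$, kernel $\kappa$, matrix $L$ of rank at most $r$, tolerance $\eta$\\
\emph{Output:} Pivot $(i_*,j_*)$ and majorant $M$ for $R=K-L$
\begin{algorithmic}
\STATE Construct the blocks $B$, weights $w_B$ and models of Proposition \ref{prop:blocks}
\STATE Apply Proposition \ref{prop:pivot} to each block, and let $(i_*,j_*)$ maximize $|R_{ij}|$ over the entries found
\STATE Apply Proposition \ref{prop:majorant} to each block, and multiply both vectors by $\sqrt{w_B}$ to get $a_B,b_B$
\STATE Return $(i_*,j_*)$ and $M=\sum_Ba_Bb_B^T$, where the vectors are extended by zero
\end{algorithmic}
\end{algorithm}

\subsection{An approximate equation for the exponential}

An algebraic curve of degree $O(s)$ can follow an analytic graph to order $s^2$, a gain familiar from \cite{BP}. We also need its equation to detect every departure from the graph. The polynomial below is the classical Hermite--Pad\'e form \cite{Mah}, and positivity supplies the required lower bound.

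\begin{lemma}\label{lem:hermite}
For each integer $s\ge2$, one can compute in $s^{O(1)}$ operations a polynomial $P(x,y)$ of degree $O(s)$, with coefficients bounded by $s^{O(s)}$, such that the following hold for all real $x$.
\begin{itemize}
\item[(a)] $|P(x,e^x)|\le16^{-s^2}\max(1,e^x)^{2s+2}$.
\item[(b)] If $y>0$ and $|\log y|\le b$, then $\min(1,|x-\log y|)\le s^{O(s)}\bigl(|P(x,y)|+16^{-s^2}\bigr)$, where the implied constant depends only on $b$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F(z)=(s!)^{-2}\prod_{l=-s}^s(z-l)$. The residue of $e^{xz}F(z)^{-2s}$ at $z=k$ is $p_k(x)e^{kx}$, where $p_k$ is a polynomial of degree less than $2s$. Define
\[
P(x,y)=y^{s+1}\Pi(x,y),\qquad \Pi(x,y)=\sum_{k=-s}^sp_k(x)y^k .
\]
Since $(s!)^2\le(s+k)!\,(s-k)!$, the Taylor series of $(t/F(k+t))^{2s}$ is dominated coefficientwise by that of $(1-t)^{-4s^2}$. Its first $2s$ terms determine $p_k$, whose coefficients are therefore at most $(4s^2)^{2s}$ in modulus.

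For $-s-1\le k\le s$, let
\[
g_k(x)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}z=k+1/2}e^{xz}F(z)^{-2s}\,dz .
\]
The residue theorem gives $g_k(x)-g_{k-1}(x)=p_k(x)e^{kx}$. With $u=ye^{-x}$, summation by parts yields
\begin{equation}\label{eq:abel}
\Pi(x,y)=(1-u)\sum_{k=-s}^{s-1}g_k(x)u^k+g_s(x)u^s-g_{-s-1}(x)u^{-s}.
\end{equation}

The factor $(z-l)^{-2s}$ is the Laplace transform of $e^{lx}|x|^{2s-1}/(2s-1)!$, restricted to $x>0$ when $\operatorname{Re}z>l$ and to $x<0$ when $\operatorname{Re}z<l$. Each $g_k$ is thus a convolution of nonnegative functions, and $g_s$ vanishes for $x\le0$. As $F^{2s}$ is even, $g_k(-x)=g_{-k-1}(x)$.

The function $F(s+1)^{2s}e^{-(s+1)x}g_s(x)$ is a probability density that has the exponential density of rate $1$ as a convolution factor. It is therefore at most $1$. Since $F(s+1)=(2s+1)\binom{2s}s\ge4^s$,
\begin{equation}\label{eq:tail}
0\le g_s(x)=g_{-s-1}(-x)\le16^{-s^2}e^{(s+1)x}.
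\end{equation}
Setting $u=1$ in \eqref{eq:abel} proves (a).

Next, $F(z)^{-2s}=z^{-2s}\prod_{l=1}^s(1-z^2/l^2)^{-2s}$. Hence $g_0(x)=\mathbb E(x-\xi)_+^{2s-1}/(2s-1)!$, where $\xi$ is a sum of independent symmetric Laplace variables, one of which has density $e^{-|t|}/2$. For $x\ge-b$ this gives
\[
g_0(x)\ge\frac{\Pr(\xi\le-b-1)}{(2s-1)!}\ge\frac{e^{-b-1}}{4(2s-1)!}.
\]
Because $\Pi(-x,1/y)=-\Pi(x,y)$, it suffices to bound $|\Pi|$ from below when $x\ge\log y$. Then $1-u\ge\frac12\min(1,x-\log y)$, and only the last term of \eqref{eq:abel} can be negative. By \eqref{eq:tail} its modulus is at most $16^{-s^2}e^{-x}y^{-s}\le16^{-s^2}e^{(s+1)b}$. Keeping the term $k=0$ of the sum proves (b).
\end{proof}

\subsection{Geometric decomposition}

We use the following theorem of Schoenberg \cite{Sch}. If $f$ is continuous on $[0,\infty)$ and $f'$ is completely monotone, then $f(|x-y|^2)-f(0)=|\Phi(x)-\Phi(y)|^2$ for some map $\Phi$ from $\mathbb R^d$ into a Hilbert space. Choose a base point $o$ and normalize $\Phi(o)=0$. With $\varphi_i=\sqrt2\Phi(x_i)$ and $\psi_j=-\sqrt2\Phi(y_j)$,
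\begin{equation}\label{eq:sch}
f(|x_i-y_j|^2)=f(0)+\frac{\alpha_i+\beta_j}2+\langle\varphi_i,\psi_j\rangle .
\end{equation}
Here $\alpha_i=|\varphi_i|^2=2f(|x_i-o|^2)-2f(0)$ is computable, and so is $\beta_j=|\psi_j|^2$.

\begin{proposition}\label{prop:blocks}
Assume $\Theta<N$ and fix a constant $C_0$. In $N\Theta^{O(1)}$ operations one can construct $O(d\Lambda)$ families of blocks $B$, with target sets $T_B$ that together cover all entries, and for each block a $(Q,\zeta)$-model for $(E_B,T_B)$. Here
\[
E_B=w_B^{-1}\,\Xi_B\circ R_B,\qquad w_B>0,\qquad\gamma_2(\Xi_B)\le Q,\qquad \Xi_B\ge1\text{ on }T_B .
\]
Moreover $Q=\Theta^{O(1)}$ and $w_BQ^4\zeta\le e^{-C_0\Lambda}$. In case (P), $\zeta=0$ and $Q=(2dr)^{O(1)}$.
\end{proposition}

\begin{proof}
Ranks are submultiplicative under $\circ$, and factors of an entrywise product are obtained from Kronecker products of rows. This gives all rank and cost bounds below. Note that $\rank D\le d+2$.

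\emph{Blocks for (P) and (L).} We use shifted grids, as in \cite{Chan}. Let $\sigma\ge c^2$ range over the powers of two in $[1/\Delta,2\Delta]$. For each $\sigma$, take the $d+1$ grids of half-open cubes of side $(d+1)\sqrt\sigma$, shifted by $l\sqrt\sigma(1,\dots,1)$ for $l=0,\dots,d$. A cube that meets both $X$ and $Y$ defines a block, and a grid defines a family. The targets of a block are its entries with $\sigma/2\le D_{ij}\le\sigma$.

If $D_{ij}\le\sigma$, each coordinate separates $x_i$ from $y_j$ in at most one of the $d+1$ grids. So every entry with $D_{ij}\ne0$ is a target of some block. Within a block, divide the points and $c$ by $\sqrt\sigma$, write $\hat D=D/\sigma$, and choose $o$ in the cube. Then $\hat D_{ij}$, $c^2+|x_i-o|^2$ and $c^2+|y_j-o|^2$ are at most $(d+1)^3$. In particular $\gamma_2(\hat D)=(2d)^{O(1)}$.

The entries with $D_{ij}=0$ form one more family, with one block for each group of coincident points. There $R_B=-L_B$. All entries are targets, and we take $E=W=-G=R_B$ and $\alpha=\beta=0$.

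\emph{Models for (P).} Choose an integer $g\ge0$ such that $\omega+g=\mu/\nu\in(0,1]$, with positive integers $\mu,\nu$. Put
\[
K'=\hat D^{\mu/\nu},\qquad L'=\sigma^{-\omega}\hat D^g\circ L_B,\qquad E=K'-L' .
\]
This corresponds to $\Xi_B=(2\hat D)^g$ and $w_B=2^g\sigma^\omega$. Apply \eqref{eq:sch} to $f(t)=(c^2+t)^{\mu/\nu}$, and define
\[
G_{ij}=L'_{ij}-f(0)-\frac{\alpha_i+\beta_j}2,\qquad W=2^{\nu+1}\bigl(\hat D^\mu-(L')^\nu\bigr).
\]
Then (M1) holds, and $W=Z\circ E$ with $Z=2^{\nu+1}\sum_{l=0}^{\nu-1}(K')^l\circ(L')^{\nu-1-l}$.

On a safe rectangle, $-1/4\le L'_{ij}\le2+4(d+1)^3$. By \eqref{eq:gamma} and \eqref{eq:sch}, $\gamma_2(Z)=(2dr)^{O(1)}$ there. At a target in the rectangle, write $k=K'_{ij}\ge1/2$ and $\ell=L'_{ij}\ge-k/2$. The polynomial $(k^\nu-\ell^\nu)/(k-\ell)$ is at least $k^{\nu-1}$ if $\ell\ge0$, and at least $(k^\nu/2)/(3k/2)$ if $\ell<0$. Hence $Z_{ij}\ge1$, and (M2) holds with $\zeta=0$.

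\emph{Models for (L).} Put $L'=L_B-\log\sigma$, so that $E=R_B=\log\hat D-L'$. With $\delta=1/(2N\Delta^2)$, write
\[
\log\hat D=\log(\delta+\hat D)-\log(1+\delta/\hat D).
\]
The last matrix has entries in $[0,1/N]$, so its $\gamma_2$ norm is at most $1$. Applying \eqref{eq:sch} to $f(t)=\log(\delta+c^2+t)$ gives an explicit bound $\gamma_2(\log\hat D)\le\Lambda_1=O(\Lambda)$. Take $G=L'$ and $\alpha_i=\beta_j=\Lambda_1$, which gives (M1).

On a safe rectangle, $L'_{ij}$ and $E_{ij}$ are $O(\Lambda)$. Let $W=\Lambda s^{Cs}P(L',\hat D)$ with a large constant $C$. By Lemma \ref{lem:hermite}(b), $|E_{ij}|\le|W_{ij}|+\zeta$ at the targets, for some $\zeta=(d\Lambda s)^{O(s)}16^{-s^2}$. The difference $P(L',\hat D)-P(\log\hat D,\hat D)$ is the entrywise product of $E$ with a polynomial in $L'$, $\log\hat D$ and $\hat D$. That polynomial has degree $O(s)$ and coefficients $s^{O(s)}$, so its $\gamma_2$ norm is $(dr\Lambda s)^{O(s)}$. Lemma \ref{lem:hermite}(a) bounds $P(\log\hat D,\hat D)$. This proves (M2) with $Q=(dr\Lambda s)^{O(s)}$.

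\emph{Model for (G).} We use one block, in which every entry is a target. After translation and scaling, $h=1$ and all points have norm at most $\varrho$. Put $A_{ij}=2x_i\cdot y_j$, $b=2\varrho^2$, $\Xi_{ij}=e^{|x_i|^2+|y_j|^2}$, $w=1$ and $L'=\Xi\circ L$. Then $E=e^A-L'$ and $\gamma_2(A)\le b$. Choose a constant $k_0$ with $\sum_{k\ge k_0}b^k/k!\le e^{-b}/8$. By \eqref{eq:gamma}, (M1) holds for
\[
G=L'-\sum_{k<k_0}A^k/k!,\qquad \alpha_i=\beta_j=e^{-b}/8 .
\]
If $Q\ge4e^b$, then $|E_{ij}|\le e^{-b}/2$ on a safe rectangle. There $L'_{ij}\in[e^{-b}/2,2e^b]$, and $|E_{ij}|=O(\min(1,|A_{ij}-\log L'_{ij}|))$. Take $W=s^{Cs}P(A,L')$. The difference $P(A,L')-P(A,e^A)$ is the entrywise product of $E$ with a polynomial in $A$, $e^A$ and $L'$. So (M2) follows from Lemma \ref{lem:hermite} as in case (L), with the same bounds on $Q$ and $\zeta$.

\emph{Choice of $s$.} In cases (L) and (G), $w_B=1$, and $\Theta<N$ implies $\log(dr\Lambda)\le\sqrt\Lambda$. Therefore
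\[
Q^4\zeta\le\exp\bigl(O(s\sqrt\Lambda+s\log s)\bigr)16^{-s^2}.
\]
Taking $s$ to be a large constant multiple of $\sqrt\Lambda$ gives $Q^4\zeta\le e^{-C_0\Lambda}$ and $Q=\Theta^{O(1)}$.
\end{proof}

\subsection{Complexity and error analysis}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $K$ be of class (P), (L) or (G), let $L$ have rank at most $r$, and let $R=K-L$. For some $\Gamma=\Theta^{O(1)}$, a deterministic algorithm computes the following in $N\Theta^{O(1)}\log(2+\norm L_F)$ operations.
\begin{itemize}
\item[(i)] An entry $(i_*,j_*)$ with $\norm R_{\max}\le\Gamma|R_{i_*j_*}|+\eta$.
\item[(ii)] Nonnegative vectors $a_B,b_B$, supported on the blocks of $O(d\Lambda)$ families and with $|a_B|=|b_B|$, such that each entry satisfies $|R_{ij}|\le a_{B,i}b_{B,j}$ for some $B$. The matrix $M=\sum_Ba_Bb_B^T$ satisfies $\norm M\le\Gamma\norm R+\eta$ in every unitarily invariant norm.
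\item[(iii)] Numbers $\rho_2,\rho_F$ with
\[
\norm R_2\le\rho_2\le\Gamma\norm R_2+\eta,\qquad\norm R_F\le\rho_F\le\Gamma\norm R_F+\eta .
\]
\end{itemize}
In case (P), the terms $\eta$ can be omitted, and (i) holds with $\Gamma=(2dr)^{O(1)}$.
\end{theorem}

\begin{proof}
If $\Theta\ge N$, we can afford to form $R$. We then return its largest entry and the constant matrix $M_{ij}=\norm R_{\max}$, whose norm is at most $N\norm R_2$.

Otherwise we run Algorithm \ref{alg:cert}. Each row and column lies in $O(d\Lambda)$ blocks, so summing \eqref{eq:cost} gives the stated cost. If $(i,j)$ is the entry found in block $B$, then
\[
\max_{T_B}|R|\le w_B\max_{T_B}|E_B|\le8Q^5|R_{ij}|+8w_BQ^4\zeta .
\]
This proves (i) when $C_0$ is large.

Proposition \ref{prop:majorant} gives $|R_{ij}|\le a_{B,i}b_{B,j}$ on $T_B$. Since $w_B\norm{E_B}_2\le Q\norm{R_B}_2$, it also gives
\begin{equation}\label{eq:tau}
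\tau_B:=|a_B||b_B|=O(Q^5\log N)\norm{R_B}_2+O(N\log N)e^{-C_0\Lambda}.
\end{equation}
The last term is absent in case (P). Let $M_{\mathcal F}$ be the part of $M$ that belongs to a family $\mathcal F$. Its nonzero singular values are the nonzero $\tau_B$ with $B\in\mathcal F$. In every unitarily invariant norm, the pinching inequality gives
\[
\bigl\|\diag(\norm{R_B}_2)_{B\in\mathcal F}\bigr\|\le\Bigl\|\bigoplus_{B\in\mathcal F}R_B\Bigr\|\le\norm R .
\]
A family has at most $N$ blocks. For large $C_0$, \eqref{eq:tau} therefore implies
\[
\norm M\le\sum_{\mathcal F}\norm{M_{\mathcal F}}\le\Gamma\norm R+\eta,
\]
which proves (ii). The middle sum is computable from the $\tau_B$. In the spectral and Frobenius norms, entrywise domination gives $\norm R\le\norm M$, so this sum serves as $\rho_2$ or $\rho_F$.
\end{proof}

Part (ii) also has a structural meaning. Replacing the entries of a kernel residual by their absolute values increases its spectral norm by a factor of at most $\Gamma$, up to the tolerance $\eta$. For a general matrix this factor can be of order $\sqrt N$.

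\subsection{Limits of certification}

Smoothness of the kernel alone does not give such a theorem. We assume the strong exponential time hypothesis (SETH). It implies that for each $\delta>0$ there is a $C$ such that no $O(N^{2-\delta})$ algorithm decides whether two sets of at most $N$ vectors in $\{0,1\}^k$, $k=\lceil C\log N\rceil$, contain an orthogonal pair \cite{Wil}.

\begin{proposition}
Assume SETH, and let $\delta>0$. Consider unit vectors in dimension $O(\log N)$ and kernels $\kappa(x,y)=f(x\cdot y)$, where $f$ is a polynomial, depending on $N$, with $|f(z)|\le2$ for complex $|z|\le2$. Let $L$ be the all-ones matrix. No $O(N^{2-\delta})$ algorithm distinguishes $K=L$ from $\norm{K-L}_{\max}\ge N^{-O(1)}$. The implied constants depend on $\delta$.
\end{proposition}

\begin{proof}
Map the vectors $u,v$ of the two sets to $x=(u,\mathbf1-u,0)/\sqrt k$ and $y=-(v,0,\mathbf1-v)/\sqrt k$. Then $x\cdot y=-u\cdot v/k$. Take $f(z)=1+3^{-k}\prod_{l=1}^k(z+l/k)$. An entry of $K-L$ vanishes unless $u\cdot v=0$, in which case it equals $3^{-k}k!/k^k\ge9^{-k}$.
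\end{proof}

\textit{Remark.} Two other features of Theorem \ref{thm:main} reflect known barriers under SETH. When $K$ is constant, part (i) approximates a maximum inner product, and a factor $r^{o(1)}$ is out of reach in truly subquadratic time already for $r$ of order $\log^2N$ \cite{Chen}. For narrow Gaussians and $L=0$, part (i) would find a $(1+\varepsilon)$-approximate closest pair, which is hard \cite{Rub}. Some restriction on the bandwidth is therefore needed in case (G).

\section{Two-sided and one-sided approximation in the maximum norm}\label{sec:cross}

\subsection{Algorithm}

Goreinov and Tyrtyshnikov \cite{GT} proved that a submatrix of maximal volume gives a quasi-optimal cross approximation in the maximum norm. Local maximality is known to suffice for bounds of this kind \cite{DGTY}. In Algorithm \ref{alg:cross}, the pivot of Theorem \ref{thm:main} reduces each search for a better submatrix to a single $(r+1)\times(r+1)$ matrix.

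\begin{algorithm}[h]
\caption{\it Cross approximation with certified pivots}\label{alg:cross}
\emph{Input:} Point sets $X,Y$, kernel $\kappa$, rank $r$, tolerance $\eta$\\
\emph{Output:} Subsets $S_1\subseteq X$ and $S_2\subseteq Y$ of equal size at most $r$
\begin{algorithmic}
\STATE Set $S_1=S_2=\emptyset$
\LOOP
\STATE Let $L=K_{XS_2}K_{S_1S_2}^{-1}K_{S_1Y}$, and find a pivot $(i,j)$ by Theorem \ref{thm:main}(i) with tolerance $\eta/2$
\STATE If $|R_{ij}|\le\eta/(2\Gamma)$, return $S_1,S_2$
\STATE Let $A$ be the submatrix of $K$ on $S_1\cup\{x_i\}$ and $S_2\cup\{y_j\}$
\IF{$|S_1|<r$}
\STATE Add $x_i$ to $S_1$ and $y_j$ to $S_2$
\ELSIF{some $r\times r$ minor of $A$ exceeds $2|\det K_{S_1S_2}|$ in modulus}
\STATE Replace $S_1,S_2$ by the rows and columns of that minor
\ELSE
\STATE Return $S_1,S_2$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Complexity and error analysis}

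\begin{theorem}\label{thm:cross}
Let $K$ be of class (P), (L) or (G), and let $\epsilon_r=\min_{\rank L'\le r}\norm{K-L'}_{\max}$. Algorithm \ref{alg:cross} stops after $N\Theta^{O(1)}$ operations, and
\[
\norm{K-K_{XS_2}K_{S_1S_2}^{-1}K_{S_1Y}}_{\max}\le2(r+1)^2\Gamma\epsilon_r+\eta,
\]
with $\Gamma$ as in Theorem \ref{thm:main}(i). At the same cost one obtains $\mathcal I$ and $U$ with $|\mathcal I|\le r$ and $\norm U_{\max}\le2$, such that $\norm{K-UK_{\mathcal IY}}_{\max}$ is at most $2r+1$ times this bound.
\end{theorem}

\begin{proof}
The Schur complement formula gives $|\det A|=|R_{ij}|\,|\det K_{S_1S_2}|$. So $K_{S_1S_2}$ stays invertible, and its determinant has modulus at least $(\eta/2\Gamma)^{|S_1|}$. Each replacement doubles this modulus, which never exceeds $(r\norm K_{\max})^r$. There are thus $O(r(\Lambda+\log\Gamma))$ iterations. By Cramer's rule, $\log(2+\norm L_F)$ obeys the same bound. This gives the cost.

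At the first exit, $\norm R_{\max}\le\eta$. At the second, Cramer's rule gives $\norm{A^{-1}}_{\max}\le2/|R_{ij}|$. Restricting a best approximation of $K$ to the rows and columns of $A$ gives a singular matrix within spectral distance $(r+1)\epsilon_r$ of $A$. Hence
\[
1\le(r+1)\epsilon_r\norm{A^{-1}}_2\le2(r+1)^2\epsilon_r/|R_{ij}|,
\]
and Theorem \ref{thm:main}(i) gives the first claim.

Finally, compute an interpolative decomposition $L=UL_{\mathcal IY}$ with $\norm U_{\max}\le2$. Then $K-UK_{\mathcal IY}=R-UR_{\mathcal IY}$, which gives the second claim.
\end{proof}

For power kernels, the factor in front of $\epsilon_r$ depends only on $r$ and $d$. It does not depend on the number of points, their separation, or $\norm{K_{S_1S_2}^{-1}}_2$.

\section{Approximation in unitarily invariant norms}\label{sec:svd}

\subsection{Algorithm}

We use the majorant to sample entries of the residual, in the spirit of \cite{AM}. Fix an integer $k$. In each block with $\tau_B=|a_B|^2>0$, every row draws $k$ columns with probabilities $b_{B,j}^2/\tau_B$, and every column draws $k$ rows with probabilities $a_{B,i}^2/\tau_B$. All draws are independent. The expected number of draws of the entry $(i,j)$ is
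\[
\pi_{ij}=k\sum_{B\ni(i,j),\ \tau_B>0}\frac{a_{B,i}^2+b_{B,j}^2}{\tau_B}.
\]
Each draw of $(i,j)$ adds $R_{ij}/\pi_{ij}$ to that entry of a sparse matrix $S$. We then replace $L$ by a rank-$r$ approximation of $L+S$ and repeat.

For the last step we use \cite[Theorem 1]{MM}. From a number of products with $A$ and $A^T$ that is polynomial in $r$, $1/\xi$ and $\log N$, subspace iteration finds, with probability at least $0.99$, an orthogonal projector $P$ of rank $r$ such that
\begin{equation}\label{eq:MM}
\norm{PA}_F^2\ge\sum_{j\le r}\sigma_j(A)^2-\xi^2\sigma_{r+1}(A)^2 .
\end{equation}
This is the sum of the per-vector guarantees there, at accuracy $\xi^2/r$. Keeping the best of $O(\Lambda)$ runs reduces the failure probability to $e^{-C\Lambda}$, for any constant $C$. Since $\sigma_j(PA)\le\sigma_j(A)$ and $\sigma_j(A-PA)\ge\sigma_{r+j}(A)$, inequality \eqref{eq:MM} implies
\begin{equation}\label{eq:MM2}
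\norm{A-PA}_2\le(1+\xi)\sigma_{r+1}(A),\qquad\sigma_r(PA)\ge\sigma_r(A)-\xi\sigma_{r+1}(A).
\end{equation}

\subsection{Complexity and error analysis}

\begin{lemma}\label{lem:sparse}
Let $\delta\in(0,1)$ and fix a constant $C$. For some $k=(\Theta/\delta)^{O(1)}$, the matrix $S$ has $N(\Theta/\delta)^{O(1)}$ nonzero entries, and $\norm{R-S}_2\le\delta(\norm R_2+\eta)$ with probability at least $1-e^{-C\Lambda}$.
\end{lemma}

\begin{proof}
Let $\tau=\max_B\tau_B\le\norm M_2\le\Gamma\norm R_2+\eta$. If $0<|R_{ij}|\le a_{B,i}b_{B,j}$, then $\pi_{ij}>0$ and
\[
\frac{|R_{ij}|}{\pi_{ij}}\le\frac{\tau}{2k},\qquad\frac{R_{ij}^2}{\pi_{ij}}\le\frac\tau k\min(a_{B,i}^2,b_{B,j}^2).
\]
So $S$ is a sum of independent matrices of norm at most $\tau/(2k)$, and $\mathbb ES=R$. The two sums of their second moments are diagonal, with the row and column sums of $R_{ij}^2/\pi_{ij}$ as entries. Each row or column lies in $O(d\Lambda)$ blocks, so these entries are $O(d\Lambda\tau^2/k)$. The matrix Bernstein inequality \cite{Tro} gives $\norm{R-S}_2=O(\tau\Lambda\sqrt{d/k})$ with the stated probability. Take $k$ to be a large multiple of $d(\Gamma\Lambda/\delta)^2$.
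\end{proof}

The power method applied to $S$ thus determines the spectral error of any rank-$r$ approximation to any prescribed relative accuracy, up to $\eta$. In particular, it decides which of two choices of subsets in \eqref{eq:forms} is more accurate, unless their errors nearly agree.

\begin{theorem}\label{thm:svd}
Let $K$ be of class (P), (L) or (G), and let $\varepsilon\in(0,1)$. In $N(\Theta/\varepsilon)^{O(1)}$ operations one can compute the following with probability at least $0.99$.
\begin{itemize}
\item[(i)] A matrix $L$ of rank at most $r$ and a sparse matrix $S$ with $\norm{K-L-S}_2\le\varepsilon\sigma_{r+1}(K)+\eta$.
\item[(ii)] A matrix $\hat L$ of rank at most $r$ such that, in every unitarily invariant norm,
\[
\norm{K-\hat L}\le(1+\varepsilon)\min_{\rank L'\le r}\norm{K-L'}+\eta .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $\sigma=\sigma_{r+1}(K)$ and start from $L_0=0$. Given $L_t$, let $S_t$ come from Lemma \ref{lem:sparse} with $\delta=1/6$. Put $A=L_t+S_t$ and $L_{t+1}=PA$, with $\xi=1$. By \eqref{eq:MM2},
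\[
\norm{K-L_{t+1}}_2\le2\sigma+3\norm{K-A}_2\le2\sigma+\tfrac12\bigl(\norm{K-L_t}_2+\eta\bigr).
\]
Since $\norm K_2\le e^{O(\Lambda)}$, all iterates have norm at most $e^{O(\Lambda)}$, and $\norm{K-L_t}_2\le4\sigma+2\eta$ after $O(\Lambda)$ steps. One more use of Lemma \ref{lem:sparse}, with $\delta=\varepsilon/4$, proves (i). A union bound controls the failure probability, and a run that exceeds the cost bound is aborted.

For (ii), let $\delta=(\varepsilon\sigma+\eta)/(9r)$. Part (i), with parameters $\varepsilon/(9r)$ and $\eta/(9r)$, gives $A=L+S$ with $\norm{K-A}_2\le\delta$. Choose $P$ as in \eqref{eq:MM} with $\xi=\varepsilon/(18r)$, so that $\xi\sigma_{r+1}(A)\le\delta$. Put $\hat L=PA$.

Let $P'$ be an orthogonal projector of rank $r$ with $\hat LP'=\hat L$. We have
\[
\norm{PA}_F^2+\norm{(I-P)AP'}_F^2=\norm{AP'}_F^2\le\sum_{j\le r}\sigma_j(A)^2,
\]
so $\norm{(I-P)AP'}_2\le\delta$. Let $K_0=(I-P)K(I-P')$. Then
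\[
K-\hat L-K_0=P(K-A)+(I-P)KP'
\]
has nuclear norm at most $3r\delta$. By \eqref{eq:MM2}, $\norm{K_0}_2\le\sigma_{r+1}(A)+2\delta\le\sigma_r(\hat L)+3\delta$.

Regard $\hat L$ as a map from the range of $P'$ to the range of $P$, and raise its $r$ singular values by $3\delta$. Call the result $\tilde L$. It is a truncated SVD of $\tilde L+K_0$, so the best rank-$r$ error of that matrix is $\norm{K_0}$. That matrix differs from $K$ by at most $6r\delta$ in the nuclear norm, and hence in the given norm. Therefore
\[
\norm{K-\hat L}\le\norm{K_0}+3r\delta\le\min_{\rank L'\le r}\norm{K-L'}+9r\delta .
\]
The minimum is at least $\sigma$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

For power kernels, the error of a low-rank approximation can be bounded from both sides, and a nearly maximal residual entry can be found, at a cost nearly linear in the number of points and polynomial in the rank and the dimension. No assumption on the distribution of the points is needed. The same tools give quasi-optimal subsets in the maximum norm and nearly optimal approximations in every unitarily invariant norm.

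The results are complexity bounds in exact arithmetic. The polynomial exponents are large and have not been optimized, and we report no numerical experiments. For logarithmic and wide Gaussian kernels, the exponent of $dr$ grows like $\sqrt\Lambda$, and we do not know whether it can be made constant. It also remains open whether Theorem \ref{thm:svd} has a deterministic counterpart.

\end{document}
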